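\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\Tt{\mathcal{T}}
\def\Cc{\mathcal{C}}
\def\Rr{\mathcal{R}}
\def\VS{\widehat V_*}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\artanh}{artanh}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newproof{pf}{Proof}

\begin{document}

\begin{frontmatter}

\title{The onset of nano--pattern formation is a sharp computational
threshold for lattice systems with competing interactions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine when a lattice system with a short range attraction and a competing
Kac potential can be sampled efficiently. The interaction is fixed and
translation invariant, with large but finite range. The input is a finite subset
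of $\Z^d$, $d\ge2$, and an external field. Above the temperature at which
mean--field theory predicts instability of the uniform state, $N$ spins are
sampled in $O(N\log N)$ updates, and the two--level coarse--grained Monte Carlo
chain has a spectral gap of optimal order. Below that temperature sampling is
NP--hard for every competing potential, even if a loss of information
$N^{-\alpha}$ per particle is allowed. Whenever the short range part alone is
subcritical, microscopic reconstruction from noisy block spins is fast on both
sides of the threshold, so the whole difficulty lies at the coarse level.
\end{abstract}

\end{frontmatter}

\section{Introduction}\label{intro}

The aim of this work is to decide when lattice systems with competing short and
long range interactions can be sampled efficiently, by coarse graining or by any
other method. Such systems model self--assembly on surfaces. Kalligiannaki,
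Katsoulakis, Plech\'a\v{c} and Vlachos \cite{KKPV}, building on
\cite{KMV,KPRT}, designed for them a multilevel coarse--grained Monte Carlo
(CGMC) method, in which a proposal for the block spins is followed by a
microscopic reconstruction. They compared its spectral gap with that of the
Metropolis chain, and used it to compute arrays of discs and labyrinths. The
comparison does not bound either gap. It also leaves open whether better coarse
Hamiltonians, better reconstructions or more levels could give an efficient
sampler in the regime where patterns form.

We show that the answer is governed by the number
\begin{equation}\label{theta}
\theta(\beta)=\beta\,\chi(\beta)\,\sup_k\widehat V(k),
\end{equation}
where $\chi$ is the susceptibility of the short range system and $V$ is the
profile of the long range potential. In the van der Waals theory \cite{LP,GP},
the uniform state at half coverage becomes unstable at $\theta=1$, against
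modulations whose wave vector maximizes $\widehat V$. The following statements
hold for every sufficiently large, fixed interaction range, in arbitrarily large
volumes.
\begin{enumerate}
\item If $\theta<1$, sampling takes $O(N\log N)$ updates on every domain and in
every external field (Theorem~\ref{easy}).
\item If $\chi<\infty$, the same is true of reconstruction from noisy block
spins, whatever the value of $\theta$ (Theorem~\ref{recon}).
\item If $\theta>1$, $d\ge2$, and $V$ is repulsive somewhere, there is no
polynomial time sampler unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{hard}).
\end{enumerate}

The third statement is the main result. Its difficulty is that we may choose
neither a graph nor a single coupling constant. We may only choose which lattice
sites are available, and the field on them. Moreover, the equilibrium patterns of
a general potential are unknown, and correlation inequalities fail. The proof
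needs no description of the patterns. By the Titchmarsh convolution theorem, a
suitable finite patch of pattern cannot screen its own field. Dilute clusters of
sites carry the sign of this field to prescribed points, and the repulsive part
of $V$ reverses it when needed. This gives mesoscopic Ising spins with couplings
of either sign, which a cluster expansion makes accurate enough for a reduction
in the plane.

Sharp computational thresholds are known when the interaction graph is part of
the input. For the hard--core model on graphs of bounded degree the threshold is
the uniqueness point of the tree \cite{Weitz,Sly,SS}. For general Ising coupling
matrices it is at spectral width one \cite{BB,EKZ,AJKPV,GKK}. The reduction of
Galanis, Kalavasis and Kandiros \cite{GKK} joins Curie--Weiss systems by freely
placed negative bonds. In the plane, Barahona \cite{Bar} proved hardness of
ground states in a field. Goldberg, Jerrum and McQuillan \cite{GJM} proved
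hardness of approximation for the planar hard--core model at activity at least
$312$, and Guo and Zhang \cite{GZ} gave an algorithm at small activity. The last
stage of our reduction follows the strategy of \cite{GJM}: two--phase lattice
gadgets with nearly independent terminals encode a planar independent set
problem. To our knowledge, matching algorithmic and hardness thresholds have not
been published for a fixed translation invariant interaction on $\Z^d$.

On the algorithmic side, the spectral width criterion covers our first statement
when there is no short range part and $\widehat V\ge0$. Bauerschmidt and
Dagallier \cite{BD} treat ferromagnets of finite susceptibility. Koehler, Lee and
Risteski \cite{KLR} allow negative eigenvalues at a cost exponential in their
sum, which here is proportional to the volume. We combine the criterion of
\cite{BD,CE} and the inequality of Ding, Song and Sun \cite{DSS} with an
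approximate Ornstein--Zernike equation. The two estimates are closed by a
continuity argument, in the spirit of \cite{BFS}.

Section~\ref{SLS} describes the systems and the Markov chains.
Section~\ref{secEasy} proves the two positive results, and Section~\ref{secHard}
proves hardness. In Section~\ref{patterns} we evaluate the threshold for the
nanopattern model of \cite{KKPV}.

\section{Lattice systems with short and long range interactions}\label{SLS}

Let $\Lambda\subset\Z^d$ be a set of $N$ sites, the {\it substrate}, with spins
$\sigma_x=\pm1$. A lattice gas takes this form after an affine change of
variables. The short range potential $K:\Z^d\to[0,\infty)$ is even and vanishes
for $|x|_\infty>S$. It may be zero. The long range potential is
\[
J(x)=L^{-d}V(x/L),
\]
where $L$ is a positive integer and $V:\R^d\to\R$ is continuous, even, and zero
for $|r|\ge1$. Positive values are attractive. For $h\in\R^\Lambda$ the Gibbs
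measure is
\begin{equation}\label{gibbs}
\mu_{\Lambda,h}(\sigma)\propto\exp\Big\{\frac\beta2\sum_{x,y\in\Lambda}
(K+J)(x-y)\sigma_x\sigma_y+\sum_{x\in\Lambda}h_x\sigma_x\Big\}.
\end{equation}
The diagonal terms are constant, and fixed boundary conditions can be included in
$h$. We regard $d,K,V,\beta,L$ as constants and $(\Lambda,h)$ as the input. In
statements about running time, the finitely many numbers $\beta(K+J)(x)$ are
assumed computable in time polynomial in the number of digits.

{\it The threshold.}
Let $G_\beta(x-y)$ be the supremum, over finite $\Lambda$, of the mean of
$\sigma_x\sigma_y$ in \eqref{gibbs} with $J=0$ and $h=0$. Put
$\chi(\beta)=\sum_xG_\beta(x)\in[1,\infty]$. Ding, Song and Sun
\cite[Corollary 1.3]{DSS} proved that, in a finite ferromagnet, the covariance of
two spins in any field is at most its value in zero field. Together with the FKG
and Griffiths inequalities this gives
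\begin{equation}\label{DSS}
0\le\Cov(\sigma_x,\sigma_y)\le G_\beta(x-y)
\end{equation}
for the couplings $t\beta K$, $0\le t\le1$, on any finite set and in any field.

Let $\widehat V(k)=\int V(r)e^{-ik\cdot r}dr$ and $\VS=\sup_k\widehat V(k)\ge0$.
We call $V$ {\it competing} if $\VS>0$ and $V$ takes a negative value. Any
profile with $V(0)>0$ that changes sign is competing. If $\VS>0$, the function
\eqref{theta} is strictly increasing where it is finite. Hence there is a unique
$\beta_*\in(0,\infty)$ with $\theta<1$ for $\beta<\beta_*$ and $\theta>1$ for
$\beta>\beta_*$.

{\it Markov chains.}
The heat bath chain picks a uniform site and resamples its spin from the
conditional law. We always start it from the product measure with the same field.
For the spin--flip version of the two--level CGMC chain \cite{KKPV}, write the
exponent in \eqref{gibbs} as $-H_1-H_2$, where $H_1$ is the long range energy with
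$J$ averaged over pairs of coarse cells. The flip of a uniform site is then
accepted with probability
\begin{equation}\label{twolevel}
\min\{1,e^{-\Delta H_1}\}\,\min\{1,e^{-\Delta H_2}\}.
\end{equation}

Errors are measured in total variation, or by the loss of information per
particle $\Rr(\nu|\mu)=N^{-1}\sum_\sigma\nu(\sigma)\log(\nu(\sigma)/\mu(\sigma))$.
Write $\Ent_\mu f=\mu(f\log f)-\mu(f)\log\mu(f)$, and let $\Ent_x$, $\Var_x$
refer to the conditional law of $\sigma_x$ given the other spins. We say that
$\mu$ satisfies $\mathrm{AT}(C)$, approximate tensorization of entropy, if
\[
\Ent_\mu f\le C\sum_x\mu(\Ent_xf)\qquad\text{for all }f>0.
\]
Linearization gives the Poincar\'e inequality
\begin{equation}\label{poincare}
\Var_\mu F\le C\sum_x\mu(\Var_xF)\le C\sum_x\mu\big((\partial_xF)^2\big),
\end{equation}
where $\partial_xF=\frac12(F|_{\sigma_x=1}-F|_{\sigma_x=-1})$.

\section{Fast sampling and microscopic reconstruction}\label{secEasy}

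\begin{thm}\label{easy}
Let $d\ge1$, $\chi(\beta)<\infty$ and $\theta(\beta)<1$. There are $C,L_0$,
depending only on $d,K,V,\beta$, such that for all $L\ge L_0$, $\Lambda$ and $h$:
\begin{enumerate}[i)]
\item $\mu_{\Lambda,h}$ satisfies $\mathrm{AT}(C)$;
\item the law $\nu_j$ of the heat bath chain after $j$ updates satisfies
$\Rr(\nu_j|\mu_{\Lambda,h})\le Ce^{-j/(CN)}$;
\item the two--level CGMC chain has spectral gap at least $1/(CN)$.
\end{enumerate}
\end{thm}

For reconstruction, divide $\Z^d$ into cubes $C_k$ of side $q$ and volume
$Q=q^d$. Define the block spins and their noisy version by
\[
\eta(k)=\sum_{x\in C_k\cap\Lambda}\sigma_x,\qquad
\tilde\eta(k)=\eta(k)+\sqrt{Q/\lambda}\;\mathsf g_k,
\]
where the $\mathsf g_k$ are independent standard normal variables and
$\lambda=1+3^d\beta\|V\|_\infty$. The noise in the coverage of a cell is of order
$Q^{-1/2}$.

\begin{thm}\label{recon}
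Let $d\ge1$ and $\chi(\beta)<\infty$, with no condition on $\theta(\beta)$. There
are $C,c,q_0>0$, depending only on $d,K,V,\beta$, such that the following holds
for $q_0\le q\le cL$. For all $\Lambda$, $h$ and $\tilde\eta$, the conditional
measure $\mu_{\Lambda,h}(\,\cdot\,|\tilde\eta)$ satisfies i) and ii) of
Theorem~\ref{easy}.
\end{thm}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The negative part of $\widehat V$ may be arbitrarily large. It affects the
constants, but not the threshold.
\item Theorem~\ref{recon} turns any sampler for the block spins into a sampler
for $\mu_{\Lambda,h}$: add the noise and run the heat bath chain. The noise is a
Hubbard--Stratonovich transformation, as in \cite{BB,KLR}, applied to the block
spins only.
\end{enumerate}

Both theorems follow from one statement. For a matrix $M$, let $\|M\|$ be its
operator norm and $[M]$ the largest of its absolute row and column sums. Then
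$\|M\|\le[M]$ and $[MM']\le[M][M']$.

\begin{prop}\label{general}
Let $\chi=\chi(\beta)<\infty$, $a<\infty$ and $0\le\vartheta<1$. There are
$\varepsilon,C>0$, depending only on $d,K,\beta,a,\vartheta$, with the following
property. If $W$ is a symmetric matrix on $\Lambda$ with
\[
[W]\le a,\qquad \max_{x,y}|W_{xy}|\le\varepsilon,\qquad
\chi W\preceq\vartheta I,
\]
then the Ising measure with couplings $\beta K+W$ satisfies $\mathrm{AT}(C)$ in
every field.
\end{prop}

Put $A=\beta K+W$ and $a_1=\beta\sum_xK(x)+a\ge\|A\|$. For $0\le t\le1$ let
\[
\mu_{t,h}(\sigma)\propto e^{\frac t2\sigma\cdot A\sigma+h\cdot\sigma},\qquad
\Gamma(t)=\sup_{s\le t}\,\sup_h\|\Cov(\mu_{s,h})\|.
\]
The proof rests on two lemmata. The first is the criterion of \cite{BD,CE}; its
proof is recalled in \ref{appA}.

\begin{lem}\label{localization}
The measure $\mu_{t,h}$ satisfies $\mathrm{AT}(e^{2a_1\Gamma(t)})$.
\end{lem}

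The second converts any Poincar\'e constant into a fixed covariance bound.

\begin{lem}\label{improve}
For every $C_0$ there is $\varepsilon=\varepsilon(C_0,d,K,\beta,a,\vartheta)>0$
with the following property. If $W$ is as in Proposition~\ref{general} and
$\mu=\mu_{t,h}$ satisfies \eqref{poincare} with constant $C_0$, then
\[
\|\Cov(\mu)\|\le\Gamma_*:=\frac{\chi}{1-\vartheta}+1 .
\]
\end{lem}

\begin{pf}
Write $K'=t\beta K$ and $G=G_\beta$. Rename $tW$ as $W$, which preserves the
hypotheses. Let $g=h+W\mu(\sigma)$, and let $\Sigma$ be the covariance matrix of
the ferromagnet on $\Lambda$ with couplings $K'$ and field $g$. By \eqref{DSS},
$0\preceq\Sigma\preceq\chi I$. Fix an integer $\ell>S$. We call a quantity
{\it small} if it tends to zero as first $\varepsilon\to0$ and then
$\ell\to\infty$, uniformly in $\Lambda,W,t,h$. We shall prove
\begin{equation}\label{OZ}
\Cov(\mu)=\Sigma+\Sigma W\Cov(\mu)+\mathcal E,\qquad\|\mathcal E\|\text{ small}.
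\end{equation}

{\it Local covariances.}
Let $B_x=\{z\in\Lambda:|z-x|_\infty\le\ell\}$. Given the spins outside $B_x$, the
spins inside have couplings $K'+W$ and field
$h_u+\sum_{y\notin B_x}(K'+W)_{uy}\sigma_y$. This measure also makes sense for
outside spins in $[-1,1]$. Let $m_x(\sigma)$ be its mean of $\sigma_x$, and
$c_{xz}(\sigma)$ its covariance of $\sigma_x$ and $\sigma_z$, with $c_{xz}=0$ for
$z\notin B_x$. Define $c^0_{xz}$ in the same way, with couplings $K'$ and field
$g_u+\sum_{y\notin B_x}K'_{uy}\sigma_y$.

Let $\sigma'\in[-1,1]^\Lambda$ differ from $\sigma\in\{\pm1\}^\Lambda$ in at most
one coordinate. With boundary condition $\sigma'$, the two exponents on $B_x$
differ by at most
\[
\Delta_x(\sigma)=\sum_{u\in B_x}\big|\big(W(\sigma-\mu(\sigma))\big)_u\big|
+4|B_x|^2\varepsilon .
\]
Linear interpolation between them gives
$|c_{xz}(\sigma')-c^0_{xz}(\sigma')|\le3\Delta_x(\sigma)$. By \eqref{poincare},
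$\Var_\mu(W\sigma)_u\le C_0a\varepsilon$. Thus
$\|\Delta_x\|_{L^2(\mu)}=O(\sqrt\varepsilon)$ for fixed $\ell$.

Now compare $c^0$ with $\Sigma$. On $B_x$, both ferromagnetic measures lie
stochastically between those with all outside spins $-1$ and all outside spins
$+1$. Interpolating between these two boundary conditions and using \eqref{DSS},
we see that their means of $\sigma_z$ differ by at most $b_\ell(z-x)$, where
\[
b_\ell(z)=2a_1\sum_{|u|_\infty>\ell-S}G(z-u).
\]
The functions $\sigma_x+\sigma_z\pm\sigma_x\sigma_z$ are increasing. Therefore
$|c^0_{xz}-\Sigma_{xz}|\le e_\ell(z-x)$, where
$e_\ell(z)=\min\{G(z),3b_\ell(0)+3b_\ell(z)\}$ for $|z|_\infty\le\ell$, and
$e_\ell(z)=G(z)$ otherwise. By dominated convergence $\sum_ze_\ell(z)\to0$. Hence
\begin{equation}\label{localcov}
|c_{xz}(\sigma')-\Sigma_{xz}|\le e_\ell(z-x)+3\Delta_x(\sigma)\mathbf 1_{z\in B_x}.
\end{equation}
If $E_{xz}$ denotes the $L^2(\mu)$ norm of the right side, then $[E]$ is small.

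{\it The remainder.}
Let $R_x=m_x-(\Sigma W\sigma)_x$. Conditioning on the outside of $B_x$ gives
$\Cov_\mu(\sigma_x,\sigma_y)=\mu(c_{xy})+\Cov_\mu(m_x,\sigma_y)$. So the identity
in \eqref{OZ} holds with
\[
\mathcal E_{xy}=\mu(c_{xy})-\Sigma_{xy}+\Cov_\mu(R_x,\sigma_y).
\]
For $y\in B_x$ we have $|\partial_yR_x|=|(\Sigma W)_{xy}|\le\chi\varepsilon$. For
$y\notin B_x$, let $\tilde c_{xz}$ be the average of $c_{xz}$ over
$\sigma_y\in[-1,1]$. Then
\[
\partial_yR_x=\sum_z(\tilde c_{xz}-\Sigma_{xz})(K'+W)_{zy}+(\Sigma K')_{xy}.
\]
By \eqref{localcov}, the matrix $\rho_{xy}=\|\partial_yR_x\|_{L^2(\mu)}$ satisfies
\[
[\rho]\le(2\ell+1)^d\chi\varepsilon+a_1[E]+\beta\sum_{|z|_\infty>\ell}(G*K)(z),
\]
which is small. For unit vectors $u,v$, \eqref{poincare} and Minkowski's
inequality give $\Var_\mu(u\cdot R)\le C_0[\rho]^2$ and
$\Var_\mu(v\cdot\sigma)\le C_0$. Thus $\|\mathcal E\|\le[E]+C_0[\rho]$, which
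proves \eqref{OZ}.

{\it Solving the equation.}
Since $\Sigma^{1/2}W\Sigma^{1/2}\preceq\vartheta I$, the matrix
\[
T=\Sigma^{1/2}(I-\Sigma^{1/2}W\Sigma^{1/2})^{-1}\Sigma^{1/2}
\]
has norm at most $\chi/(1-\vartheta)$. It satisfies $(I+TW)\Sigma=T$ and
$(I+TW)(I-\Sigma W)=I$. Hence $\Cov(\mu)=T+(I+TW)\mathcal E$, and the last term
has small norm. \hfill$\square$
\end{pf}

\noindent{\sc Proof of Proposition~\ref{general}.}
Take $\varepsilon$ from Lemma~\ref{improve} with $C_0=e^{2a_1(\Gamma_*+1)}$. For
fixed $\Lambda$, the $t$--derivatives of the covariances are bounded uniformly in
$h$, so $\Gamma$ is continuous. Also $\Gamma(0)=1$. By the two lemmata,
$\Gamma(t)\le\Gamma_*+1$ implies $\Gamma(t)\le\Gamma_*$. Hence
$\Gamma(1)\le\Gamma_*$, and Lemma~\ref{localization} concludes the proof.
\hfill$\square$

\medskip\noindent{\sc Proof of Theorem~\ref{easy}.}
We have $[J]\le3^d\|V\|_\infty$, and the entries of $J$ are $O(L^{-d})$. For
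$u\in\ell^2(\Z^d)$ let $\tilde u(r)=u(\lfloor Lr\rfloor)$. Uniform continuity of
$V$ gives, as $L\to\infty$,
\[
u\cdot Ju=L^d\langle\tilde u,V*\tilde u\rangle+o(1)|u|^2\le(\VS+o(1))|u|^2 .
\]
Proposition~\ref{general} with $W=\beta J$ and $\vartheta=(1+\theta)/2$ gives i).

By convexity, one heat bath update lowers the entropy of a density $f$ by at
least $N^{-1}\sum_x\mu(\Ent_xf)$. Since $\Rr(\nu_0|\mu)\le a_1$, ii) follows.

The increments $\Delta H_1$ are bounded uniformly in $L$ and the cell size. So
\eqref{twolevel} is at least a constant times the Metropolis acceptance
probability, which is at least the heat bath flip probability. Comparison of
Dirichlet forms and \eqref{poincare} give iii). \hfill$\square$

\medskip\noindent{\sc Proof of Theorem~\ref{recon}.}
Let $\Pi$ be the orthogonal projection on $\ell^2(\Z^d)$ that averages over cells.
By Bayes' formula, the conditional measure has field
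$h_x+\lambda\tilde\eta(k)/Q$ on $C_k$ and couplings $\beta K+W$, where $W$ is the
restriction to $\Lambda$ of $\beta J-\lambda\Pi$. For $q\le L$ we have
$[W]\le2\lambda$ and $|W_{xy}|\le2\lambda/Q$. Since
$\beta\Pi J\Pi\preceq\lambda\Pi$, we also have $W\preceq\beta[J-\Pi J\Pi]\,I$.
By uniform continuity, $[J-\Pi J\Pi]\to0$ as $q/L\to0$. So
Proposition~\ref{general} applies with $\vartheta=1/2$, and ii) follows as
before. \hfill$\square$

\section{Computational complexity beyond the threshold}\label{secHard}

A {\it sampler} is a randomized algorithm that receives $\Lambda$ as a list of
sites, together with a rational field $h\in[-1,1]^\Lambda$, and returns a
configuration. We denote the law of its output by $\nu$.

\begin{thm}\label{hard}
Let $d\ge2$, let $V$ be competing, and let $\beta>\beta_*$. There is $L_0$ such
that the following holds for each fixed $L\ge L_0$ and $\alpha>0$. Unless
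$\mathrm{NP}=\mathrm{RP}$,
\begin{enumerate}[i)]
\item no polynomial time sampler has $\|\nu-\mu_{\Lambda,h}\|_{TV}\le1/2$ on all
inputs;
\item no polynomial time sampler has $\Rr(\nu|\mu_{\Lambda,h})\le N^{-\alpha}$ on
all inputs.
\end{enumerate}
\end{thm}

Running the reconstruction of Theorem~\ref{recon} to accuracy $1/4$ transfers the
hardness to the coarse level.

\begin{cor}\label{coarsehard}
If in addition $\chi(\beta)<\infty$ and $q_0\le q\le cL$, then the law of the
block spins $\eta$ cannot be sampled within total variation distance $1/4$ in
polynomial time, unless $\mathrm{NP}=\mathrm{RP}$.
\end{cor}

\noindent{\bf Remarks.}
\begin{enumerate}
\item The hypotheses on $d$ and on the sign of $V$ matter. For $d=1$ transfer
matrices sample in polynomial time. For $V\ge0$ the system is a ferromagnet with
local fields. That problem reduces to counting independent sets in bipartite
graphs \cite{GJ07}, whose approximation is not believed to be NP--hard.
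\item Some rate is needed in ii). Cutting $\Lambda$ along a suitably shifted grid
into independent cubes of volume $\log N$ gives $\Rr=O((\log N)^{-1/d})$ in
polynomial time, at every temperature.
\item The proof decodes a sample correctly with probability $1-o(1)$, so i)
survives small changes of the measure. It holds on full cubes or tori of volume
$N'$, with fields of size $O(\log N')$: pin the unwanted sites to $+1$ and cancel
their effect by a bounded shift of $h$. It also holds at fixed coverage $1/2$.
For this, add $N^3$ isolated sites with zero field. Conditioning the total spin
to vanish then changes the weights on $\Lambda$ by a factor $1+O(1/N)$.
\end{enumerate}

The substrate is built in three stages: a core, a unit and a tile. From now on
$\beta$ is absorbed into $K$ and $V$, so that $\chi\VS>1$. For finite
$D\subset\Z^d$ write $\mu_D=\mu_{D,0}$. A configuration on $D$ generates the field
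\[
\phi(r)=L^{-d}\sum_{y\in D}V(r-y/L)\,\sigma_y,\qquad r\in\R^d .
\]
These functions are odd in $\sigma$. They are bounded and equicontinuous in $r$,
uniformly in $D$, $\sigma$ and $L$. Let
\[
U=\{r:V(r)\ne0\},\qquad w=\sup\{r_1:r\in U\}\in(0,1].
\]

\subsection{A patch of pattern that does not screen its field}

\begin{lem}\label{core}
There are a bounded box $\Omega\subset\{r_1\le0\}$, sets
$D^0=D^0_L\subset\Z^d\cap L\Omega$, a point $p_0$ with first coordinate greater
than $3w/4$, and $x_*>0$, such that $X=\phi(p_0)$ satisfies, for every $\delta>0$,
\begin{align*}
\limsup_{L\to\infty}L^{-d}\log\mu_{D^0}(|X|\ge x_*+\delta)&<0,\\
\lim_{L\to\infty}L^{-d}\log\mu_{D^0}(|X|>x_*-\delta)&=0 .
\end{align*}
\end{lem}

\begin{pf}
Let $\eta$ be the total spin of the cube $\{1,\dots,q\}^d$ with couplings $K$
only and zero field. Put $P(t)=(q+S)^{-d}\log\E e^{t\eta}$. By the Griffiths
inequalities, $P''(0)\to\chi$ as $q\to\infty$, also when $\chi=\infty$. Fix $q$
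with $P''(0)\VS>1$. The Legendre transform $P^*$ is nonnegative, is infinite
outside $[-1,1]$, and satisfies $P^*(u)=u^2/(2P''(0))+o(u^2)$ at zero.

For a box $\Omega$, let $D^0$ be the union of those translates of the cube by
$(q+S)\Z^d$ that lie in $L\Omega$. Without $J$, these cubes are independent and
identically distributed. The measure $L^{-d}\sum_x\sigma_x\delta_{x/L}$ then
satisfies a large deviation principle with speed $L^d$, in a weak-$*$ compact ball
of signed measures on $\overline\Omega$. Its rate is $\int_\Omega P^*(m)$ at a
measure with density $m$, and is infinite otherwise. This is Cram\'er's theorem
applied on finer and finer partitions; see \cite[Section 5.3]{DZ}.

The long range energy is $L^d$ times a continuous function of this measure. By
Varadhan's lemma, the principle therefore holds under $\mu_{D^0}$ with rate
$F(\Omega)-\mathcal F(m)$, where
\[
\mathcal F(m)=\tfrac12\langle m,V*m\rangle-\int P^*(m),\qquad
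F(\Omega)=\max\{\mathcal F(m):m=0\text{ off }\Omega\}.
\]
Since $P''(0)\VS>1$, some bounded $\psi$ of compact support has
$\langle\psi,V*\psi\rangle>\|\psi\|_2^2/P''(0)$. A small multiple of $\psi$ shows
that $F([0,R]^d)>0$ for large $R$.

Put $\Omega_b=[0,b]\times[0,R]^{d-1}$. The function $b\mapsto F(\Omega_b)$ is
nondecreasing and vanishes at $0$. It is Lipschitz, as one sees by restricting a
maximizer to a shorter box. Take the least $b$ with $F(\Omega_b)=F(\Omega_R)$.
The support of a maximizer $m$ on $\Omega_b$ must reach the plane $r_1=b$.

The Titchmarsh--Lions theorem \cite[Theorem 4.3.3]{Hor} states that, for
compactly supported distributions, the convex hull of the support of a
convolution is the sum of the convex hulls of the two supports. So
$V*m(p_0)\neq0$ at some $p_0$ with first coordinate greater than $b+3w/4$. Let
$x_*>0$ be the largest value of $|V*m(p_0)|$ on the compact set of maximizers.
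The two claims are the large deviation upper and lower bounds. Finally,
translate $\Omega_b$ and $p_0$ by $-be_1$. \hfill$\square$
\end{pf}

\subsection{Mesoscopic spins}

We call $D^0$ the {\it core}. It may have many phases, and some of them may give
$X=0$. The next construction selects the phases with $|X|=x_*$ and transmits the
sign of $X$. For an integer $\ell$, the four points $z=\pm\ell e_1\pm\ell e_2$ are
called {\it ports}.

\begin{lem}\label{unit}
There is an integer $\ell\ge10$ with the following property. For every
$\delta>0$ there is $\xi\in(0,\delta)$ such that, for every choice of signs
$\gamma_z=\pm1$ at the ports and all large $L$, there are a finite set
\begin{equation}\label{shape}
D\subset\Z^d\cap L\{r:|r_1|\le\ell-2w/3,\ |r_2|\le3\ell/2\}
\end{equation}
and an odd function $s:\{\pm1\}^D\to\{\pm1\}$ with
\begin{equation}\label{good}
\mu_D\big(|\phi(z)-\gamma_z\,\xi\,s|\le\delta\xi\ \text{ for every port }z\big)
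\longrightarrow1\qquad(L\to\infty).
\end{equation}
\end{lem}

\begin{pf}
{\it Step 1: arms of either sign.}
Call two points of $\R^d$ adjacent if their difference lies in the open symmetric
set $U$. Choose $u$ with $V(u)<0$ and $u_1>0$. Choose an integer $k\ge2$ so large
that $u'=(1-1/k)u$ has $V(u')<0$. Then choose $v\in U$ with
$v_1>\max\{3w/4,\,w-u_1'\}$, and $n_0$ with $n_0v_1>5$.

An {\it arm} is a path that makes $n_0$ steps $v$ and then follows one of the two
sequences of steps
\begin{equation}\label{switch}
\underbrace{u',v,\dots,u',v}_{k\text{ pairs}}\qquad\text{or}\qquad
\underbrace{u,v,\dots,u,v}_{k-1\text{ pairs}},\,v .
\end{equation}
Both arms have displacement $\Delta=(k-1)u+(n_0+k)v$, but the products of $V$
over their steps have opposite signs. Two consecutive steps advance the first
coordinate by more than $w$. So only consecutive points of an arm are adjacent.

Let an arm end at each port, with all its steps negated if $z_1=-\ell$. Denote
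its starting point by $a_z$, the point reached after $n_0$ steps by $b_z$, and
its last point before $z$ by $y_z$.

{\it Step 2: the trunk.}
From $p_0$ make $n_0$ steps $v$. The new points have first coordinate greater than
$3w/2$, so they are out of reach of $\Omega$. Take $\ell$ large. Since $d\ge2$,
we can join $p_0+n_0v$ to each $a_z$ by a curve that keeps distance at least $5$
from $\Omega$ and stays in
$\{|r_1|\le\ell-\Delta_1,\ |r_2|\le\ell+|\Delta|\}$. Follow these curves by pairs
of steps $v+e,\,-v$, with $e$ so short that $v+e\in U$. The resulting paths stay
within distance $1$ of the curves.

The {\it trunk} consists of $p_0$, these paths, and the arms up to the points
$b_z$. It does not depend on the choices in \eqref{switch}. Let $\Tt$ be the
trunk together with the remaining points of the arms, ports excluded. Then $\Tt$
is connected, and the field of the core vanishes near each of its points except
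$p_0$. The points beyond $b_z$, including $z$, are adjacent only to their
neighbours on the arm.

The set $\partial U$ is closed and nowhere dense. So we may move the trunk points
other than $p_0$ slightly, keeping all these properties, so that any two distinct
nonadjacent points have difference outside $\overline U$.

Let $j(p)$ be the graph distance in $\Tt$ from $p_0$. Given weights $\alpha_p>0$,
define
\[
c(p_0)=1,\qquad c(p)=\sum_{p':\,j(p')=j(p)-1}\alpha_{p'}V(p-p')\,c(p').
\]
Thus $c(p)$ is a sum over the shortest paths from $p_0$ to $p$. Different
shortest paths have different vertex sets, and so give different monomials in
$\alpha$. Hence we can fix the weights on the trunk so that $c(b_z)\ne0$ for all
$z$. Put $\alpha_p=1$ strictly between $b_z$ and $y_z$. Choose each arm in
\eqref{switch} so that $V(v)c(y_z)$ has sign $\gamma_z$. The weights
$\alpha_{y_z}\in(0,1]$ are chosen last. They do not affect $c$ on $\Tt$.

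{\it Step 3: the sites.}
Let $\varepsilon>0$ be small, and let $B_p$ be the ball of radius
$\varepsilon^{1/(2d)}$ about $p$. For each $p\in\Tt$ choose a {\it cluster} of
$\lfloor\alpha_p\varepsilon L^d\rfloor$ sites of $(S+1)\Z^d$ in $LB_p$. Let $D'$
be the union of the clusters, and $D=D^0\cup D'$. For small $\varepsilon$ and
large $L$, \eqref{shape} holds, $K$ does not act on $D'$, and distinct clusters
interact only if their centres are adjacent.

Below, $o(1)$ denotes a quantity whose upper limit as $L\to\infty$ tends to zero
with $\varepsilon$, uniformly in $\alpha_{y_z}\le1$. Let $X$ be the field of the
core alone at $p_0$. The energy within $D'$ is $O(\varepsilon^2L^d)$, and only the
cluster at $p_0$ feels the core. So the marginal of $\mu_D$ on the core is
$\mu_{D^0}$ reweighted by
\[
\exp\big\{\varepsilon L^d\big(\alpha_{p_0}\log\cosh X+o(1)\big)\big\}.
\]

Fix $\delta'\in(0,x_*)$. For small $\varepsilon$, this weight cannot compensate
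the first bound in Lemma~\ref{core}, so $\mu_D(|X|\ge x_*+\delta')\to0$. It also
favours the event $|X|>x_*-\delta'/2$ over the event $|X|\le x_*-\delta'$ by a
factor exponential in $L^d$. By the second bound in Lemma~\ref{core},
$\mu_D(|X|\le x_*-\delta')\to0$.

Let $s$ be the sign of $X$, and the value of one fixed spin when $X=0$. We have
shown that, with probability tending to one,
\begin{equation}\label{root}
\phi=s\,(x_*+o(1))\quad\text{on }B_{p_0}.
\end{equation}

{\it Step 4: the mean--field equation.}
We use a standard second moment argument; compare \cite{Cha}. For $y\in D'$ let
$\zeta_y$ be $\sigma_y$ minus its conditional mean given all other spins. That
mean is $\tanh\phi(y/L)+O(L^{-d})$. For $y'\ne y$, flipping $\sigma_y$ changes
$\zeta_{y'}$ by $O(L^{-d})$, so $\mu_D(\zeta_y\zeta_{y'})=O(L^{-d})$. Therefore
$L^{-d}\sum_{y\in D'}V(r-y/L)\zeta_y\to0$ in probability. By equicontinuity the
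convergence is uniform in $r$.

Fix an integer $n_1$ with $n_1>j(p)+1$ for all $p$ and all choices of arms. With
probability tending to one, for all $r$,
\begin{equation}\label{mf}
\Big|\phi(r)-\phi^{\rm core}(r)-L^{-d}\sum_{y\in D'}V(r-y/L)\tanh\phi(y/L)\Big|
\le\varepsilon^{n_1+1},
\end{equation}
where $\phi^{\rm core}$ is the field of the core.

{\it Step 5: the field at the ports.}
Assume \eqref{root} and \eqref{mf}. A ball $B_p$ with $j(p)\ge j\ge1$ feels only
clusters with $j(p')\ge j-1$, and each has mass $O(\varepsilon)$. By induction on
$j$, we get $\phi=O(\varepsilon^j)$ on all such balls. A second induction, keeping
the leading term, gives
\[
\phi=s\,\varepsilon^{j(p)}\big(c(p)\tanh x_*+o(1)\big)\quad\text{on }B_p,
\qquad p\ne p_0 .
\]
The port $z$ feels only the cluster at $y_z$, so
\[
\phi(z)=s\,\alpha_{y_z}\varepsilon^{j(y_z)+1}\big(V(v)c(y_z)\tanh x_*+o(1)\big)
+O(\varepsilon^{n_1+1}).
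\]
Take $\xi=\varepsilon^{n_1}$ and
$\alpha_{y_z}=\varepsilon^{n_1-j(y_z)-1}/|V(v)c(y_z)\tanh x_*|$. For small
$\varepsilon$ we have $\alpha_{y_z}\le1$, $\xi<\delta$, and \eqref{good}.
\hfill$\square$
\end{pf}

\subsection{Error reduction at fixed interaction range}

We call $D$ a {\it unit}. Since $L$ is fixed, each unit fails with positive
probability and transmits its signal with a fixed relative error. A reduction in
the plane needs errors that vanish with the size of the instance. We obtain them
by coupling many units.

To $(i,j)\in\Z^2$ assign the position $2\ell L((i+j)e_1+(i-j)e_2)$. By
\eqref{shape}, units at different positions do not interact when $L$ is large.
Units at neighbouring points of $\Z^2$ share one port. Spins within bounded
lattice distance of a port interact only with each other and with the units that
share this port.

A {\it tile} is an $m\times m$ square of units. Each internal port $z$ has sign
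$+$ in both of its units, and carries $t$ additional spins at $Lz+(S+1)je_2$,
$0\le j<t$. Some outward ports, the {\it terminals}, carry a single spin
$\sigma_i$ at $Lz$. Terminal $i$ belongs to a unit $a_i$ and has a prescribed
sign $\gamma_i$ there. Let $Z(\sigma)$ be the zero field partition function of
the tile, given its terminal spins.

\begin{lem}\label{tile}
For all large $L$ one can choose the units, $t$ and $b>0$ so that the following
holds. Suppose that a tile has $T_0\ge2$ terminals, whose units are at mutual
$\ell^\infty$ distance greater than $r$ in $\Z^2$. Suppose also that $m\ge10r$
and $m^2e^{-r}\le1$. Then there are $C>0$ and numbers $b_i$ with
$b\le\gamma_ib_i\le1/2$ such that, for all $\sigma$,
\begin{equation}\label{twophase}
Z(\sigma)=C\,\big(1+O(3^{T_0}m^2e^{-r})\big)\sum_{Y=\pm1}\prod_i(1+Yb_i\sigma_i).
\end{equation}
The implied constant is absolute.
\end{lem}

\begin{pf}
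{\it Bond weights.}
Let $\E$ refer to independent units with laws $\mu_D$. Write the configuration of
unit $a$ as $s_a\omega_a$, where $s_a$ is its value of $s$. By symmetry, $s_a$ is
a uniform sign independent of $\omega_a$.

Sum over the $t$ spins on an internal edge $e=aa'$. Up to a constant, this gives
a weight that is invariant under flipping both units, and equals
\[
\Psi_e=(1+o(1))\Big(\frac{\cosh(\phi_a+\phi_{a'})}{\cosh2\xi}\Big)^t
\qquad(L\to\infty)
\]
uniformly in the configurations. Here $\phi_a,\phi_{a'}$ are the fields of the two
units at the port. Thus $\Psi_e=\Psi_e^{\tau_e}(\omega_a,\omega_{a'})$, where
$\tau_e=s_as_{a'}$.

Take $t=\lceil\kappa/\xi^2\rceil$ and $\delta$ small. If the event in
\eqref{good} holds in both units, then
\[
|\log\Psi_e^+|\le8\delta(\kappa+1)+o(1),\qquad\log\Psi_e^-\le-\kappa+o(1).
\]
In all cases $\Psi_e^\pm$ is bounded independently of $L$. So, for any
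$\delta_0>0$, we may choose $\kappa$, then $\delta$, then $L$ so that
\begin{equation}\label{smallbond}
\|\Psi_e^+-1\|_{L^4}\le\delta_0,\qquad\|\Psi_e^-\|_{L^4}\le\delta_0 .
\end{equation}
We shall take $\delta_0$ to be a small absolute constant.

Let $\phi_i$ be the field of $\omega_{a_i}$ at terminal $i$, and set
\[
g_i^0=\frac{\cosh\phi_i}{\cosh\xi},\qquad
g_i^1=\frac{\sinh\phi_i}{\gamma_i\sinh\xi}.
\]
These ratios are $1+O(\delta)$ on the event in \eqref{good}, and are bounded
independently of $L$. We may therefore require \eqref{smallbond} also when
$\Psi_e^\pm$ is multiplied by $g_i^0$ or $g_i^1$, for an edge $e$ at $a_i$.

Expanding the factors $e^{\sigma_is_{a_i}\phi_i}$ gives
\begin{equation}\label{fourier}
Z(\sigma)\propto\sum_AZ_A\prod_{i\in A}\gamma_i\sigma_i\tanh\xi,\qquad
Z_A=\E\Big[\prod_e\Psi_e\prod_{i\notin A}g_i^0\prod_{i\in A}g_i^1s_{a_i}\Big].
\end{equation}
By symmetry $Z_A=0$ when $|A|$ is odd.

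{\it Polymers.}
Let $|A|$ be even. Absorb each factor $g_i^0$ or $g_i^1$ into the weight of one
fixed edge at $a_i$. The map $s\mapsto\tau$ is two--to--one onto the group of
{\it flat} edge signs, those with product $1$ around every unit square. The
product $\prod_{i\in A}s_{a_i}$ is a character $\pi_A(\tau)$ of this group. Write
$\Psi_e^+=1+f_e^+$ and $\Psi_e^-=f_e^-$. Then
\[
2^{m^2-1}Z_A=\sum_{(B,\tau)}\pi_A(\tau)\,\E\prod_{e\in B}f_e^{\tau_e},
\]
where $B$ is a set of edges and $\tau$ is flat and equal to $1$ off $B$.

Call two edges linked if they share a vertex or lie on a common unit square. A
polymer is a pair $(B,\tau)$ with $B$ nonempty and connected by links. The
restriction of $\tau$ to a component of $B$ is again flat, and the summand
factorizes over components. So the sum is a hard--core polymer partition
function.

The edges of the grid split into four matchings. H\"older's inequality and
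\eqref{smallbond} therefore bound the weight of a polymer with $k$ edges by
$\delta_0^k$. The number of such polymers through a given edge is at most
exponential in $k$. For small absolute $\delta_0$, the theorem of Koteck\'y and
Preiss \cite{KP} gives
\[
\log\big(2^{m^2-1}Z_A\big)=\sum_\Cc\Phi_A(\Cc),\qquad
\sum_{\Cc\ni e}|\Phi_A(\Cc)|\,e^{|\Cc|}\le1\quad\text{for every edge }e.
\]
Here $\Cc$ runs over clusters of polymers, and $|\Cc|$ is the number of edges in
the connected support of $\Cc$. The real number $\Phi_A(\Cc)$ depends only on the
weights of the polymers in $\Cc$.

{\it Factorization over the terminals.}
Clusters with $|\Cc|>r$ contribute at most $2m^2e^{-r}$. If $|\Cc|\le r$, the
bounding rectangle of $\Cc$ has sides at most $|\Cc|$. It contains at most one
$a_i$, and its complement in the grid is connected. So, for each polymer of
$\Cc$, we may take $s=+1$ outside the rectangle. Thus $\Phi_A(\Cc)$ depends on
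$A$ only through whether that one terminal belongs to $A$.

Let $\psi_i$ be the sum of $\Phi_A(\Cc)-\Phi_\emptyset(\Cc)$ over the clusters
with $|\Cc|\le r$ whose rectangle contains $a_i$, for any even $A\ni i$. Then
\[
\log(Z_A/Z_\emptyset)=\sum_{i\in A}\psi_i+O(m^2e^{-r}),\qquad
|\psi_i|=O\Big(\sum_kk^2e^{-k}\Big)=O(1).
\]
Put $b_i=\gamma_ie^{\psi_i}\tanh\xi$. Since $\xi<\delta$ is small,
$\gamma_ib_i$ lies between a fixed $b>0$ and $1/2$. Substitute in
\eqref{fourier}. The main term is
\[
\sum_{|A|\text{ even}}\prod_{i\in A}b_i\sigma_i
=\frac12\sum_{Y=\pm1}\prod_i(1+Yb_i\sigma_i)\ge2^{-T_0},
\]
and the error is $O(m^2e^{-r}(3/2)^{T_0})$. \hfill$\square$
\end{pf}

\subsection{The reduction}

\noindent{\sc Proof of Theorem~\ref{hard}.}
Fix $L$, the units, $t$ and a rational $b$ as in Lemma~\ref{tile}. These are
finitely many finite objects, independent of the input.

Maximum independent set is NP--hard on planar graphs $G_0$ of maximum degree
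three \cite{GJ77}. In polynomial time, $G_0$ can be drawn in $\Z^2$ with its edges
as internally disjoint lattice paths \cite{TT}. After doubling the scale, the
drawing is an induced subgraph $G$ of $\Z^2$ and a subdivision of $G_0$. Let $n$
be its number of vertices, which we may assume large. On the path representing
each edge of $G_0$, call one edge an {\it exclusion} and the others
{\it equalities}.

{\it The substrate.}
Put
\[
T=\lceil2n^2/b^2\rceil,\qquad T'=\lceil2T/b\rceil,\qquad
r=2(4T+T'),\qquad m=10r^2 .
\]
Replace each vertex of $G$ by an $m\times m$ tile, so that neighbouring tiles
abut. Terminals are placed at positions $2r,4r,\dots$ along the sides.
\begin{itemize}
\item Neighbouring tiles share $T$ terminals with zero field. For an exclusion,
these have sign $-$ in one of the two tiles. All other signs are $+$.
\item Each tile has a side with no neighbour. On the first such side, in a fixed
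order, it has $T'$ terminals with a common field $h_a\in[-1,1]$, and $T$
{\it readout} terminals with zero field.
\end{itemize}
The field vanishes at all other sites. The resulting substrate $\Lambda$ has size
and diameter polynomial in $n$.

The relative error in \eqref{twophase} is exponentially small in $n$. Multiply
\eqref{twophase} over the tiles. Up to $o(1)$ in total variation, the terminal
spins are then conditionally independent given signs $(Y_a)_{a\in G}$. Summing
over the terminals, we find that $Y$ has law proportional to
\begin{equation}\label{effective}
\exp\Big\{\sum_{e=aa'}\kappa_eY_aY_{a'}+\sum_aH_a(h_a)Y_a\Big\},
\end{equation}
where
\[
\kappa_e=\sum_{i=1}^T\artanh(b_ib_i'),\qquad
H_a(h)=\sum_{i=1}^{T'}\artanh(b_i\tanh h).
\]
The first sum runs over the terminals shared along $e$, with $b_i,b_i'$ taken
from the two tiles. The second runs over the field terminals of tile $a$.

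We have $b^2T\le|\kappa_e|\le T/3$, and $\kappa_e<0$ exactly for exclusions. The
function $H_a$ is odd and $T'$--Lipschitz, with $H_a(1)\ge T$. So there are
$h_a\in[-1,1]$ with
\begin{equation}\label{tuning}
H_a(h_a)=n\,\mathbf 1_{a\in G_0}-\sum_{\text{exclusions }e\ni a}|\kappa_e| .
\end{equation}

{\it Decoding.}
With these fields, the exponent in \eqref{effective} is, up to a constant,
\[
\sum_{\rm equalities}\kappa_e(Y_aY_{a'}-1)
-\sum_{\rm exclusions}|\kappa_e|(1+Y_a)(1+Y_{a'})+n\sum_{a\in G_0}Y_a .
\]
Each nonzero term in the first two sums costs at least $2b^2T\ge4n^2$, while the
last term lies in $[-n^2,n^2]$. The configurations for which the first two sums
vanish correspond exactly to the independent sets $\{a\in G_0:Y_a=1\}$. Hence
every $Y$ that does not encode a maximum independent set has exponent at least
$2n$ below the maximum.

Rounding each $h_a$ to a multiple of $1/(nT')$ changes the exponent by at most
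$1$. So $Y$ encodes a maximum independent set with probability at least
$1-2^ne^{2-2n}$.

Given $Y$, the readout spins of tile $a$ are independent with means $Y_ab_i$,
where $b_i\ge b$. By Hoeffding's inequality, their majority differs from $Y_a$
with probability at most $e^{-b^2T/2}\le e^{-n^2}$. Thus a sample from
$\mu_{\Lambda,h}$ reveals a maximum independent set with probability $1-o(1)$.

{\it Finding the fields.}
We do not need to compute the $b_i$. Up to translation, a tile is determined by
which neighbours it has and which of its sides carry the sign $-$. The solution
$h_a$ of \eqref{tuning} depends only on these data for $a$ and its neighbours.
The number of possible such local data is an absolute constant. We try every
assignment of a multiple of $1/(nT')$ in $[-1,1]$ to each of them. This gives
polynomially many inputs, one of which has the correctly rounded fields.

Suppose that a sampler as in i) exists. Run it on each of these inputs, decode,
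and keep the largest decoded set that is independent in $G_0$. It is a maximum
independent set with probability at least $1/2-o(1)$. Hence
$\mathrm{NP}=\mathrm{RP}$.

For ii), let $(\Lambda,h)$ be one of these inputs, with $N_0$ sites. Give the
sampler $k=\lceil(2N_0)^{1/\alpha}\rceil$ noninteracting copies of it. Relative
entropy with respect to a product measure is superadditive. So the marginal of
the output on some copy has relative entropy at most $N_0k^{-\alpha}\le1/2$ with
respect to $\mu_{\Lambda,h}$. By Pinsker's inequality, this marginal is within
$1/2$ in total variation. Decode every copy and conclude as before.
\hfill$\square$

\section{The threshold for nanopatterns in heteroepitaxy}\label{patterns}

The patterns in \cite[Section 6]{KKPV} come from a planar lattice gas with
potential
\[
J(r)=J_0\big(e^{-r^2/r_a^2}-0.1\,e^{-r^2/r_r^2}\big),\qquad
r_a^2\approx20,\quad r_r=10,
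\]
cut off at a large distance. Consider the Kac family with this shape and a
continuous cut--off, and take $K=0$. The profile is attractive at the origin and
repulsive at large distances, so it is competing. Neglecting the cut--off,
\[
\widehat J(k)=\pi J_0\big(20e^{-5|k|^2}-10e^{-25|k|^2}\big),\qquad
\max_k\widehat J=16\pi(2/5)^{1/4}J_0\approx40\,J_0 .
\]
The maximum is attained at a wavelength of about $29$ lattice spacings. Passing
from occupation numbers to spins divides the couplings by four, so
\[
\beta_*J_0\approx0.10 .
\]
The labyrinths and discs of \cite{KKPV} were computed at $\beta J_0=0.2$ and
$0.6$, about two and six times the threshold. At these temperatures, for all
members of the family with large enough range, reconstruction is fast by
Theorem~\ref{recon}. By Corollary~\ref{coarsehard}, unless
$\mathrm{NP}=\mathrm{RP}$, no coarse--grained sampler for them is both efficient
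and accurate on all substrates. The proof gives no explicit $L_0$, so it does not
decide the case of the particular range used in those simulations.

\section{Conclusions}

For every competing Kac potential combined with a short range attraction, the
equation $\beta\chi(\beta)\VS=1$ separates nearly linear time sampling from
NP--hardness. The threshold is sharp in the sense that each $\beta\ne\beta_*$ is
classified for all sufficiently large finite ranges. In the worst case over
substrates and fields, the two--level CGMC chain is therefore efficient exactly
when some method is, unless $\mathrm{NP}=\mathrm{RP}$. Beyond the threshold,
coarse graining can lower the cost of a simulation but cannot make it polynomial.

The hard instances use specially designed substrates or fields. The complexity of
sampling a homogeneous torus in the patterned regime remains open, as does the
behaviour at $\beta=\beta_*$.

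\appendix
\section{Proof of Lemma~\ref{localization}}\label{appA}

We follow the stochastic localization argument of \cite{CE}. Let $B=A+a_1I$, so
that $0\preceq B\preceq2a_1I$. Draw $\sigma$ from $\mu_{t,h}$ and observe
$y_s=sB^{1/2}\sigma+\mathsf W_s$, where $\mathsf W$ is an independent Brownian
motion. Since $|\sigma|^2$ is constant, the conditional law of $\sigma$ given the
observations up to time $s\le t$ is $\pi_s=\mu_{t-s,\,h+B^{1/2}y_s}$.

For $f>0$, the martingale $\pi_s(f)$ has quadratic variation rate
$|B^{1/2}\Cov_{\pi_s}(f,\sigma)|^2$. By It\^o's formula,
\[
\frac{d}{ds}\E\Ent_{\pi_s}f
=-\frac12\,\E\,\frac{|B^{1/2}\Cov_{\pi_s}(f,\sigma)|^2}{\pi_s(f)} .
\]
All linear tilts of $\pi_s$ have covariance at most $\Gamma(t)I$. Therefore
$\log\pi_s(e^{u\cdot(\sigma-\pi_s(\sigma))})\le\Gamma(t)|u|^2/2$ for all $u$. The
entropy inequality, optimized over $u$, gives
\[
|\Cov_{\pi_s}(f,\sigma)|^2\le2\Gamma(t)\,\pi_s(f)\Ent_{\pi_s}f .
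\]
Hence $\Ent_{\pi_0}f\le e^{2a_1\Gamma(t)}\,\E\Ent_{\pi_t}f$.

The measure $\pi_t$ is a product, so it satisfies $\mathrm{AT}(1)$. Finally,
\[
\pi(\Ent_xf)=\inf_g\pi\big(f\log(f/g)-f+g\big),
\]
where $g>0$ does not depend on $\sigma_x$. This expression is concave in $\pi$,
and $\E\pi_t=\pi_0$. Jensen's inequality completes the proof. \hfill$\square$

\end{document}
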